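# A Short Proof of the Prime-Implicant Characterization of Causality for Stratified Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Thapa and Staab characterize actual causes, responsibility, and robustness for safe stratified Datalog by prime implicants, under insertions and deletions from a finite set of mutable facts. Their proof has six parts, which translate between interventions and implicants one direction at a time. We obtain the whole theorem by expanding Boolean functions. The contingencies of a fact are described by a conjunction of three factors. Expanding one factor into prime implicants gives the criterion for causes, and expanding a second gives the formula for minimum contingencies. A single elementary equivalence governs both expansions. The proof is self-contained, holds for every Boolean response on a finite set of facts, and needs no separate treatment of infinite values.

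## 1 Introduction

When rules contain negation, a decision can depend on a missing fact as much as on a recorded one. The dependence may also stay hidden until other facts change. Causal explanation asks whether such changes exist and how many are needed.

For example, let a building admit visitors according to the program

$$
\begin{aligned}
\mathsf{enter}(x)&\leftarrow \mathsf{badge}(x),\neg\mathsf{flagged}(x),\\
\mathsf{enter}(x)&\leftarrow \mathsf{escort}(x),\mathsf{flagged}(x).
\end{aligned}\tag{$\star$}
$$

Suppose that $p=\mathsf{badge}(a)$, $q=\mathsf{escort}(a)$, and $t=\mathsf{flagged}(a)$ may be inserted or deleted, and that we observe $E=\{p,q\}$. Visitor $a$ is admitted, and would still be admitted if flagged. After $q$ is deleted, the visitor is again admitted, but a flag now reverses the decision. The absence of $t$ is therefore an actual cause of admission, with contingency $\{q\}$.

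A contingency for $t$ must lead to a state with three properties: $t$ is still absent, the visitor is admitted, and toggling $t$ denies admission. Each property is a Boolean function of the state, and their conjunction simplifies to $p\wedge\neg q\wedge\neg t$. The observation violates one literal of this term, so the minimum contingency size is one.

We show that the same calculation, done for an arbitrary response, proves the main theorem of Thapa and Staab (2026b, Theorem 3). Their compatible pairs of prime implicants are the products that remain when the conjunction is multiplied out.

Section 4 makes three contributions: (i) it isolates one equivalence that replaces their three arguments about the literal of the candidate fact; (ii) it derives all three items of their theorem, under the original assumptions, by expansion; and (iii) it records that the numerical formulas remain valid for arbitrary disjunctive normal forms of the two outcomes. The original proof is already elementary, and our gain is the removal of its repeated witness constructions and matching bounds. The appendix contains the complete proof, which relies on no cited result.

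## 2 Related Work

Degrees of responsibility were introduced by Chockler and Halpern (2004), and adapted to Boolean circuits by Chockler, Halpern, and Kupferman (2008) and to database queries by Meliou et al. (2010). Thapa and Staab treat positive recursive Datalog through minimal supports (2026a) and stratified Datalog through prime implicants (2026b). Theorem 1, its setting, and the idea of pairing implicants of opposite outcomes all come from the latter paper.

Thapa (2026, Theorems 16 and 17) extends the pairing to the three truth values of the well-founded semantics, using terms obtained from game certificates, and describes all minimum contingencies. As outlined in Section 4.2 of that paper, the argument turns a pair into a contingency and then applies a containment to a minimum one. We treat two-valued responses only, and obtain the pair formula and the cause criterion from one equivalence. Our step-by-step comparison is with the proof of Thapa and Staab (2026b); we have not examined the appendix of the later paper.

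Our Boolean tools are classical. Prime implicants and the merging of adjacent terms appear in Quine (1952); see also Crama and Hammer (2011). The function we expand is a one-sided form of the Boolean difference (Akers 1959), and its models are the boundary models for a literal studied by Darwiche and Marquis (2021). Harder et al. (2023) use Boolean derivatives to analyze responsibility and blame. Lang, Liberatore, and Marquis (2003) show that a formula depends on a literal exactly when some prime implicant contains it. Item 1 of Theorem 1 is a causal reading of that fact, and Proposition 2 is its version for a single implicant. We use this version to obtain the pair formula as well.

## 3 Datalog and Interventions

We adopt the setting of Thapa and Staab (2026b). Fix a safe stratified program $\Pi$, a finite database $D^{\mathsf x}$ of fixed extensional facts, a disjoint finite set $\mathcal U$ of mutable extensional facts, and a ground intensional goal $A$. Subsets of $\mathcal U$ are called *states*, and one state $E$ is observed. The *response* $\mathsf{ans}(F)$ is $1$ if $A$ belongs to the perfect model of $\Pi\cup D^{\mathsf x}\cup F$, and $0$ otherwise. We use only that $\mathsf{ans}$ maps $2^{\mathcal U}$ to $\{0,1\}$.

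An *intervention* $J\subseteq\mathcal U$ takes $E$ to the symmetric difference $E\triangle J$. Throughout, $b=\mathsf{ans}(E)$ and $\min\emptyset=\infty$.

**Definition 1.** A *contingency* for $\tau\in\mathcal U$ is a set $\Gamma\subseteq\mathcal U$ such that

$$
\tau\notin\Gamma,\qquad \mathsf{ans}(E\triangle\Gamma)=b,\qquad \mathsf{ans}(E\triangle\Gamma\triangle\{\tau\})=1-b. \tag{1}
$$

If one exists, $\tau$ is an *actual cause*. The least size of a contingency is $\kappa_E(\tau)$. The *responsibility* is $\mathsf{Resp}_E(\tau)=1/(\kappa_E(\tau)+1)$, read as $0$ when $\kappa_E(\tau)=\infty$. The *robustness radius* $\mathsf{Rob}(E)$ is the least $|J|$ with $\mathsf{ans}(E\triangle J)=1-b$.

## 4 Causal Representation

We compare Boolean functions $2^{\mathcal U}\to\{0,1\}$ pointwise. A *term* $C=(P,N)$, with $P,N\subseteq\mathcal U$ disjoint, is the conjunction of the literals $u$ for $u\in P$ and $\neg u$ for $u\in N$. Two terms are *compatible* if no atom occurs in them with opposite signs. Their conjunction is then the term $C\sqcup D$ that collects their literals; otherwise it is $0$.

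For a function $h$, put $h^\tau(F)=h(F\triangle\{\tau\})$. This operation is an involution, preserves $\le$, and commutes with $\wedge$, $\vee$, and $\neg$. On a term, it complements the literal on $\tau$, if there is one.

**Definition 2.** A term $C\le h$ is an *implicant* of $h$. It is *prime* if erasing one or more of its literals never leaves an implicant. We write $\mathsf{Prime}^c$ for the prime implicants of the indicator of $\mathsf{ans}(F)=c$.

For a function $h$ and a term $(P,N)$, define

$$
\delta(h)=\min\{|J| : h(E\triangle J)=1\},\qquad d_E(P,N)=|P\setminus E|+|N\cap E|.
$$

Thus $d_E$ counts the literals that $E$ violates. Let $d_{E,-\tau}$ be the same count with any literal on $\tau$ ignored. We need two standard facts.

**Proposition 1.** *Every Boolean function on $2^{\mathcal U}$ is the disjunction of its prime implicants. If $h$ is the disjunction of a possibly empty family $\mathcal T$ of terms, then $\delta(h)=\min_{T\in\mathcal T}d_E(T)$.*

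The next equivalence tells us which disjuncts vanish in an expansion.

**Proposition 2.** *Let $C$ be a prime implicant of $h$, and let $\lambda$ be a literal on $\tau$. Then*

$$
\lambda\wedge C\wedge\neg h^\tau\ne0\quad\Longleftrightarrow\quad C\text{ contains }\lambda .
$$

Let $\ell_E(\tau)$ be the literal on $\tau$ that holds at $E$. Let $\mathcal Q$ be the set of pairs $(C,D)\in\mathsf{Prime}^b\times\mathsf{Prime}^{1-b}$ in which $C$ contains $\ell_E(\tau)$, $D$ contains its complement, and $C$ and $D^\tau$ are compatible. Put

$$
K_E(\tau)=\min_{(C,D)\in\mathcal Q}d_{E,-\tau}(C\sqcup D^\tau).
$$

**Theorem 1** (Thapa and Staab 2026b, Theorem 3). *In the setting of Section 3, the following hold for every $\tau\in\mathcal U$.*

1. *$\tau$ is an actual cause if and only if $\ell_E(\tau)$ occurs in a member of $\mathsf{Prime}^b$.*
2. *$\kappa_E(\tau)=K_E(\tau)$. Hence $\mathsf{Resp}_E(\tau)$ equals $1/(K_E(\tau)+1)$ if $K_E(\tau)$ is finite, and $0$ if not.*
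3. *$\mathsf{Rob}(E)=\min_{D\in\mathsf{Prime}^{1-b}}d_E(D)$.*

Write $f$ for the indicator of outcome $b$, and $\ell=\ell_E(\tau)$. The three conditions in (1) are the three factors of

$$
g=\ell\wedge f\wedge\neg f^\tau, \tag{2}
$$

evaluated at $E\triangle\Gamma$. Expanding $f$ gives Item 1, by Proposition 2. Expanding $\neg f^\tau$ as well gives

$$
g=\bigvee_{(C,D)\in\mathcal Q}\bigl(C\sqcup D^\tau\bigr). \tag{3}
$$

Items 2 and 3 are then Proposition 1 applied to $g$ and to $\neg f$.

**Example 1.** Take program $(\star)$ with $A=\mathsf{enter}(a)$, $E=\{p,q\}$, and $\tau=t$. Writing conjunction as juxtaposition and negation as a bar, the prime expansions are

$$
f=p\bar t\vee qt\vee pq,\qquad \neg f=\bar p\bar t\vee\bar qt\vee\bar p\bar q .
$$

Hence

$$
g=\bar t\,(p\bar t\vee qt\vee pq)(\bar pt\vee\bar q\bar t\vee\bar p\bar q)=p\bar q\bar t .
$$

The terms $qt$ and $\bar pt$ vanish against $\bar t$. The terms $pq$ and $\bar p\bar q$, which do not mention $t$, vanish against the other bracket. One product is left, and it gives $\kappa_E(t)=1$ and $\mathsf{Resp}_E(t)=1/2$. The terms of $\neg f$ have distances $1,2,2$, so $\mathsf{Rob}(E)=1$.

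The table compares the two complete proofs. Both use the fact that prime implicants cover a function.

| Step | Thapa and Staab (2026b) | This proof |
|---|---|---|
| Items 1–3 | six one-directional arguments | one expansion each |
| Literal on the candidate | three separate arguments | one equivalence, applied twice |
| Counting toggles | four times | once, in Proposition 1 |
| Choosing an optimal intervention | twice | not needed |
| Separate check of the value $\infty$ | twice | not needed |

The calculation also shows that only Item 1 depends on primality. The following consequence parallels the use of certificate terms by Thapa (2026).

**Corollary 1.** *Let $\mathcal C$ and $\mathcal D$ be any families of terms with disjunctions $f$ and $\neg f$. Items 2 and 3 remain true with $\mathcal C$ and $\mathcal D$ in place of $\mathsf{Prime}^b$ and $\mathsf{Prime}^{1-b}$. If both families are given explicitly, then $\kappa_E(\tau)$ and $\mathsf{Rob}(E)$ are computable in time polynomial in $|\mathcal C|+|\mathcal D|+|\mathcal U|$.*

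Item 1 does not extend in this way. The expansion $q=pq\vee\bar pq$ mentions $p$ with both signs, although $p$ is never a cause for this response.

## 5 Conclusion

We have derived the prime-implicant characterization of causes, responsibility, and robustness from the distributive law, the distance to a term, and one equivalence about prime implicants. Identity (3) describes every contingency, and the formula for the minimum size follows by taking distances.

The proof does not make the general problems easier to compute. Their decision versions are NP-complete for some fixed nonrecursive programs (Thapa and Staab 2026b). In view of Corollary 1, it would be useful to know which programs admit small, efficiently computable disjunctive normal forms for both outcomes.

## References

Akers, S. B. 1959. On a theory of Boolean functions. *Journal of the Society for Industrial and Applied Mathematics* 7(4).

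Chockler, H.; and Halpern, J. Y. 2004. Responsibility and blame: A structural-model approach. *Journal of Artificial Intelligence Research* 22.

Chockler, H.; Halpern, J. Y.; and Kupferman, O. 2008. What causes a system to satisfy a specification? *ACM Transactions on Computational Logic* 9(3).

Crama, Y.; and Hammer, P. L. 2011. *Boolean Functions: Theory, Algorithms, and Applications*. Cambridge University Press.

Darwiche, A.; and Marquis, P. 2021. On quantifying literals in Boolean logic and its applications to explainable AI. *Journal of Artificial Intelligence Research* 72. arXiv:2108.09876.

Harder, H.; Jantsch, S.; Baier, C.; and Dubslaff, C. 2023. A unifying formal approach to importance values in Boolean functions. In *IJCAI*. arXiv:2305.08103.

Lang, J.; Liberatore, P.; and Marquis, P. 2003. Propositional independence: Formula-variable independence and forgetting. *Journal of Artificial Intelligence Research* 18. arXiv:1106.4578.

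Meliou, A.; Gatterbauer, W.; Moore, K. F.; and Suciu, D. 2010. The complexity of causality and responsibility for query answers and non-answers. *Proceedings of the VLDB Endowment* 4(1).

Quine, W. V. 1952. The problem of simplifying truth functions. *American Mathematical Monthly* 59(8).

Thapa, R. B. 2026. Causal resolution of undefined answers in Datalog with negation. arXiv:2611.11756.

Thapa, R. B.; and Staab, S. 2026a. Causality and minimal supports in recursive Datalog. arXiv:2607.16443.

Thapa, R. B.; and Staab, S. 2026b. Causal explanations for stratified Datalog. arXiv:2608.21141.

## Appendix: Proofs of Main Results

### Proof of Proposition 1

If $h(F)=1$, then $(F,\mathcal U\setminus F)$ is an implicant true at $F$, and so is a prime implicant obtained from it by erasing literals. Hence the prime implicants have disjunction $h$.

An intervention that makes a term $T=(P,N)$ true must contain $(P\setminus E)\cup(N\cap E)$, and this set itself suffices. Thus $\delta(T)=d_E(T)$. By definition, $\delta$ turns disjunctions into minima. ∎

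### Proof of Proposition 2

The function $C\vee C^\tau$ is the term $C$ with its literal on $\tau$, if any, erased. Since $C$ is a prime implicant of $h$,

$$
C\wedge\neg h^\tau=0
\iff C^\tau\le h
\iff C\vee C^\tau\le h
\iff C\text{ has no literal on }\tau .
$$

So $C\wedge\neg h^\tau$ is nonzero exactly when $C$ contains $\lambda$ or $\neg\lambda$. Conjoining $\lambda$ changes nothing in the first case and gives $0$ in the second. ∎

### Proof of Theorem 1

Let $f$ be the indicator of outcome $b$, let $\ell=\ell_E(\tau)$, and let $g=\ell\wedge f\wedge\neg f^\tau$. By (1), $\Gamma$ is a contingency exactly when $g(E\triangle\Gamma)=1$. Definition 1 therefore reads

$$
\tau\text{ is an actual cause}\iff g\neq0,\qquad \kappa_E(\tau)=\delta(g),\qquad \mathsf{Rob}(E)=\delta(\neg f).
$$

Let $C$ range over $\mathsf{Prime}^b$ and $D$ over $\mathsf{Prime}^{1-b}$. By Proposition 1, $f=\bigvee_C C$ and $\neg f=\bigvee_D D$.

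*Item 1.* We have $g=\bigvee_C(\ell\wedge C\wedge\neg f^\tau)$. By Proposition 2, the nonzero disjuncts are exactly those in which $C$ contains $\ell$.

*Item 2.* We have $g=\bigvee_{C,D}(\ell\wedge C\wedge D^\tau)$. Since $D\le\neg f$ and $C\le f$, each product $M=\ell\wedge C\wedge D^\tau$ satisfies

$$
M\le\ell\wedge C\wedge\neg f^\tau
\qquad\text{and}\qquad
M^\tau\le\neg\ell\wedge D\wedge f^\tau .
$$

By Proposition 2 for $f$ and for $\neg f$, the product is $0$ unless $C$ contains $\ell$ and $D$ contains $\neg\ell$. When they do, $M=C\wedge D^\tau$, which is $C\sqcup D^\tau$ if the two terms are compatible and $0$ otherwise. This proves (3).

Each term in (3) contains $\ell$, which holds at $E$, so $d_E$ and $d_{E,-\tau}$ agree on it. Proposition 1 now gives $\delta(g)=K_E(\tau)$. The responsibility formula follows from Definition 1.

*Item 3.* Apply Proposition 1 to $\neg f=\bigvee_D D$. ∎

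### Proof of Corollary 1

The left-to-right implication of Proposition 2 holds for every implicant $C$ of $h$. Indeed, if $C$ has no literal on $\tau$, then $C=C^\tau\le h^\tau$, and if $C$ contains $\neg\lambda$, then $\lambda\wedge C=0$. The proofs of Items 2 and 3 use the prime families only through this implication and the two expansions of $f$ and $\neg f$. They therefore apply to $\mathcal C$ and $\mathcal D$. The resulting minima range over at most $|\mathcal C||\mathcal D|$ pairs and $|\mathcal D|$ terms, and every term has at most $|\mathcal U|$ literals. ∎
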